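# A SHORT PROOF OF THE CONVERGENCE OF NEWTON'S METHOD FOR SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Argyros's theorem that, for small $y$ and starting points near $x^*$, the inclusion $y\in f(x)+F(x)$ in Banach spaces admits linearly convergent Newton sequences. Here $x^*$ is a solution for $y=0$, the graph of $F$ is closed, $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$, and the Fréchet derivative of $f$ exists near $x^*$ and is continuous at $x^*$.

*2020 Mathematics Subject Classification:* 65J15, 49J53, 47H04, 49M15.

*Key words and phrases:* generalized equation, Newton sequence, Aubin property, successive approximation.

## 1. Introduction

Let $f\colon X\to Y$ be an operator between Banach spaces, and let $F\colon X\to 2^Y$ be a set-valued map whose graph is closed. For a parameter $y\in Y$, consider the generalized equation

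$$y\in f(x)+F(x). \tag{1.1}$$

Suppose that $x^*$ solves (1.1) for $y=0$, and that $f$ has a Fréchet derivative $\nabla f$ on an open neighborhood $D$ of $x^*$. A *Newton sequence* for (1.1) is a sequence $\{x_n\}$ in $D$ such that

$$y\in f(x_n)+\nabla f(x_n)(x_{n+1}-x_n)+F(x_{n+1})\qquad(n\ge0). \tag{1.2}$$

When $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$, Dontchev [6] (for $\lambda=1$) and Pietrus [12] (for $0<\lambda\le1$) obtained locally convergent Newton sequences, uniformly in small $y$, under the Hölder condition

$$\|\nabla f(u)-\nabla f(v)\|\le L\|u-v\|^{\lambda}\qquad(u,v\in D). \tag{1.3}$$

Argyros [2, Theorem 3.1] obtained linear convergence under the center-Hölder condition

$$\|\nabla f(u)-\nabla f(x^*)\|\le L_0\|u-x^*\|^{\lambda_0}\qquad(u\in D), \tag{1.4}$$

where $L_0>0$ and $0<\lambda_0\le1$. His proof rests on a lemma from [6], by which the inverses of all the linearizations $f(u)+\nabla f(u)(\cdot-u)+F$ with $u$ near $x^*$ are Aubin continuous with common constants. It continues with estimates of Taylor remainders and a Cauchy argument for $\{x_n\}$.

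Related results for $y=0$ also rely on auxiliary theorems. Dontchev [5] uses the set-valued contraction principle of [7]. For more general inexact methods, Dontchev and Rockafellar [8] use a coincidence theorem, while Cibulka, Fabian and Kruger [3] use uniform regularity and a perturbation theorem. For Lipschitz derivatives, Cuong [4, Theorem 5.1] obtains convergence to any prescribed nearby solution as an application of Lyusternik–Graves theory. See also [1] for the parametric case.

Here we prove the theorem of [2] from the definition of Aubin continuity and the mean value inequality, without establishing any regularity property of the linearizations. We write the Newton step as an inclusion $h(v)\in(f+F)(v)$ and solve it by the recursion $h(v_{k-1})\in(f+F)(v_k)$. The key observation is that *the current iterate and a solution of (1.1) are already two consecutive terms of this recursion*. If we start from this pair, a single geometric series shows that the next iterate exists, that it stays in the required ball, and that its error is smaller by the required factor.

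The recursion is the classical one of Lyusternik and Graves [9], in the set-valued form of Nadler [11] and of Dontchev and Hager [7]. Treating the Newton step as a fixed point problem, or as a perturbation of (1.1), is also standard [5,8,10]. Our contribution is only the shorter route to the theorem.

## 2. Preliminaries

We write $U(z,r)$ for the closed ball with center $z$ and radius $r$, and we put $G=f+F$.

Let $0\in G(x^*)$. The map $G^{-1}$ is *Aubin continuous* at $(0,x^*)$ if there are constants $c,\ell,m>0$ with the following property.

**(A)** *If $z\in U(x^*,\ell)$, $w,w'\in U(0,m)$ and $w\in G(z)$, then there is $z'\in X$ such that*

$$w'\in G(z')\quad\text{and}\quad\|z'-z\|\le c\|w'-w\|.$$

The definition is often given with the conclusion $\operatorname{dist}(z,G^{-1}(w'))\le M\|w'-w\|$. That version yields (A) for any $c>M$, with $z'=z$ when $w'=w$.

We use the mean value inequality in the following form: if $h$ is Fréchet differentiable at each point of a convex set $K$ and $\|\nabla h\|\le\kappa$ on $K$, then $h$ is $\kappa$-Lipschitz on $K$. This does not require $\nabla h$ to be continuous.

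## 3. Convergence of method (1.2)

Condition (1.4) makes $\nabla f$ continuous at $x^*$, so the following statement contains [2, Theorem 3.1].

**Theorem 3.1.** *Let $X,Y$ be Banach spaces, let $F$ have closed graph, and let $0\in f(x^*)+F(x^*)$. Assume that $f$ is Fréchet differentiable on an open neighborhood $D$ of $x^*$, that $\nabla f$ is continuous at $x^*$, and that $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$.*

*Then for each $\alpha\in(0,1)$ there are $\sigma,b>0$ with the following property. For every $y\in U(0,b)$, equation (1.1) has a solution $x\in U(x^*,\sigma)$. For every such solution and every $x_0\in U(x^*,\sigma)$, some Newton sequence starting at $x_0$ satisfies*

$$\|x_{n+1}-x\|\le\alpha\|x_n-x\|\qquad(n\ge0), \tag{3.1}$$

*and hence converges to $x$.*

*Proof.* Put $q=\alpha/(1+\alpha)$, so that $q<\frac12$ and $q+q^2+\cdots=\alpha$. Since $\nabla f$ is continuous at $x^*$, we can choose $\sigma>0$ such that $3\sigma\le\min\{\ell,cm\}$, $U(x^*,3\sigma)\subseteq D$, and

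$$\|\nabla f(u)-\nabla f(v)\|\le q/c\qquad\text{for all }u,v\in U(x^*,3\sigma). \tag{3.2}$$

Let $b=\sigma/c$ and $y\in U(0,b)$. Property (A) with $(z,w,w')=(x^*,0,y)$ gives a solution of (1.1) in $U(x^*,\sigma)$. Fix any such solution $x$. The ball $K=U(x,2\sigma)$ contains $x_0$ and lies in $U(x^*,3\sigma)$. It suffices, given $x_n\in K$, to find $x_{n+1}\in K$ satisfying (1.2) and (3.1).

Define

$$h(v)=y+f(v)-f(x_n)-\nabla f(x_n)(v-x_n).$$

Then (1.2) says exactly that $h(x_{n+1})\in G(x_{n+1})$. By (3.2), $h$ is $(q/c)$-Lipschitz on $K$. Since $h(x_n)=y$, it follows that $\|h(v)\|\le(\sigma+4q\sigma)/c\le m$ for all $v\in K$.

Set $v_0=x_n$ and $v_1=x$, so that $h(v_0)=y\in G(v_1)$. Once $v_0,\dots,v_k\in K$ have been constructed, with $h(v_{k-1})\in G(v_k)$, property (A) provides $v_{k+1}$ such that $h(v_k)\in G(v_{k+1})$ and

$$\|v_{k+1}-v_k\|\le c\|h(v_k)-h(v_{k-1})\|\le q\|v_k-v_{k-1}\|. \tag{3.3}$$

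Adding up the steps taken from $v_1=x$, we get

$$\|v_{k+1}-x\|\le(q+\cdots+q^k)\|v_1-v_0\|\le\alpha\|x_n-x\|. \tag{3.4}$$

Thus $v_{k+1}\in K$, and the construction continues.

By (3.3), $\{v_k\}$ is a Cauchy sequence. Let $x_{n+1}\in K$ be its limit. Then (3.4) gives (3.1). Since $f$ and $h$ are continuous on $K$ and $F$ has closed graph, letting $k\to\infty$ in $h(v_k)-f(v_{k+1})\in F(v_{k+1})$ gives (1.2). $\square$

**Remark 3.2.** Under (1.4), condition (3.2) holds with $q=2cL_0(3\sigma)^{\lambda_0}$. So for every sufficiently small $\sigma$, the conclusion holds with $b=\sigma/c$ and

$$\alpha=\frac{q}{1-q}\le4cL_0(3\sigma)^{\lambda_0}.$$

This has the same order in $\sigma$ as the constant found in the proof in [2].

**Remark 3.3.** The same sequences converge faster when $f$ is smoother. By (3.3), we have $\|x_{n+1}-x\|\le\|v_2-v_1\|/(1-q)$ and $\|v_2-v_1\|\le c\|h(x)-h(x_n)\|$. The mean value inequality on the segment $[x_n,x]$ therefore gives

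$$\|x_{n+1}-x\|\le2c\,\|x_n-x\|\sup_{v\in[x_n,x]}\|\nabla f(v)-\nabla f(x_n)\|.$$

Hence the convergence is superlinear if $\nabla f$ is continuous at $x$. Under (1.3) we obtain $\|x_{n+1}-x\|\le2cL\|x_n-x\|^{1+\lambda}$, with a constant independent of $y$ and $x_0$. These are the uniform orders of convergence in [6] and [12].
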